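# HILBERT BASES, CARATHÉODORY'S THEOREM AND BOUNDED DENOMINATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sebő proved that every integer vector $w$ of a pointed rational cone in $\mathbb{R}^n$ is a non-negative integer combination of at most $2n-2$ elements of the Hilbert basis $H$. We lower the factor 2 at the price of a denominator bounded in terms of $n$ alone. For every cone and every $w$ there is an integer $1\le k\le K(n)$ such that $9n/5$ elements suffice for $kw$. If $H$ lies in a hyperplane missing the origin, $5n/3$ elements suffice.

We also improve the bound for $w$ itself in two cases. If the positive coefficients of a basic representation of $w$ with maximum coefficient sum are at least $K(n)$, then $5n/3$ elements suffice, in any cone. Moreover $(n+|H|)/2$ elements always suffice, which is an improvement when $|H|\le 3n-5$. We do not improve $2n-2$ for all cones and all vectors with $k=1$.

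## 1. Introduction

Carathéodory's theorem expresses a vector of a cone in $\mathbb{R}^n$ with at most $n$ generators, but gives no control over the denominators of the coefficients. Cook, Fonlupt and Schrijver (1986) showed that for a Hilbert basis the denominators can be removed, if we accept about twice as many generators. We ask what lies between these two statements: *how many generators are needed if denominators are allowed, but must be bounded independently of the cone and of the vector?*

Throughout, $C\subseteq\mathbb{R}^n$ is a pointed rational polyhedral cone. Its *Hilbert basis* $H$ is the unique minimal set whose non-negative integer combinations are the vectors of $C\cap\mathbb{Z}^n$. For $w\in C\cap\mathbb{Z}^n$ let $\sigma(w)$ be the least number of distinct elements of $H$ in such a combination for $w$. Note that $\sigma(kw)\le\sigma(w)$ for every positive integer $k$. We call $H$ *homogeneous* if some linear function equals 1 on all of $H$. This is the case for cones over normal polytopes. We write $\{x\}=x-\lfloor x\rfloor$.

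Sebő (1990) sharpened the bound $2n-1$ of Cook, Fonlupt and Schrijver as follows.

**Theorem 1.1** (Sebő) *If $n\ge2$, then $\sigma(w)\le 2n-2$ for every $w\in C\cap\mathbb{Z}^n$.*

To our knowledge this is the best published bound valid for every cone and every vector. Bruns, Gubeladze, Henk, Martin and Weismantel (1999) showed that $\lfloor 7n/6\rfloor$ elements can be necessary. Gubeladze (2023) conjectured that the factor 2 is asymptotically exact, even for homogeneous $H$.

More is known if a set of vectors of density zero may be neglected. Bruns and Gubeladze (1999) obtained $2n-3$ in this sense, and Aliev, Henk, Hogan, Kuhlmann and Oertel (2024) obtained $\lfloor 3n/2\rfloor$. The latter proof needs the coefficients of $w$ to be at least as large as a subdeterminant of $H$. The multiple of a given $w$ to which it applies therefore depends on the cone, as does the denominator in Carathéodory's theorem.

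Our main result, Theorem 2.1, has no such dependence and no exceptional vectors. It gives $9n/5$, and $5n/3$ for homogeneous $H$, for a multiple $kw$ with $k\le K(n)$. Theorems 2.2 and 2.3 give bounds for $w$ itself, which improve Theorem 1.1 when the coefficients of $w$ are large or when $H$ is small.

We close the introduction with the argument of Cook, Fonlupt and Schrijver, in the form in which we shall use it. For $w\in C\cap\mathbb{Z}^n$ put

$$\tau(w):=\max\Big\{\sum_{h\in H}x_h:\ \sum_{h\in H}x_hh=w,\ x\ge0\Big\}.$$

The maximum is finite since $C$ is pointed. Take an optimal basic solution $x$. Its support $B_0$ is linearly independent. By linear programming duality there is a linear function $\ell$ with

$$\ell(h)\ge1\quad(h\in H),\qquad \ell(b)=1\quad(b\in B_0).\tag{1.1}$$

If $H$ is homogeneous we take for $\ell$ a function equal to 1 on $H$. A sum of $s$ elements of $H$ has $\ell$-value at least $s$, so

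$$\sigma(v)\le\ell(v)\qquad\text{for every }v\in C\cap\mathbb{Z}^n.\tag{1.2}$$

Let $w=\sum_{b\in B}y_bb$ be any representation with $B\subseteq H$ and real $y_b\ge0$. Then $\sum_b\{y_b\}b=w-\sum_b\lfloor y_b\rfloor b$ is an integer vector of $C$, and (1.2) gives

$$\sigma(w)\le|B|+\sum_{b\in B}\{y_b\}\,\ell(b).\tag{1.3}$$

## 2. Improving the factor 2

For $B=B_0$, the right hand side of (1.3) is close to $2n$ only if most fractional parts are close to 1. In that case the complementary vector $\sum_b(1-\{y_b\})b$ has small $\ell$-value. The idea of using this vector instead is due to Aliev et al. (2024), who take it with a multiplicity given by a determinant. We shall use two integer vectors near it, each with bounded multiplicity.

Put

$$\varepsilon:=\tfrac14(8n)^{-(6n)^{2n}},\qquad K(n):=3\varepsilon^{-n}.$$

Both $1/\varepsilon$ and $K(n)$ are integers, and $\varepsilon\le 1/(24n)$. We have not tried to make $K(n)$ small.

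**Theorem 2.1** *For every $w\in C\cap\mathbb{Z}^n$ there is an integer $k$ with $1\le k\le K(n)$ such that*

$$\sigma(kw)\le\lfloor 9n/5\rfloor .$$

*If $H$ is homogeneous, there is such a $k$ with $\sigma(kw)\le\lfloor 5n/3\rfloor$.*

These bounds are below $2n-2$ for $n\ge11$ and $n\ge7$ respectively. We need two lemmas. The first is Dirichlet's theorem on simultaneous approximation.

**Lemma 1** *Let $\alpha_1,\dots,\alpha_m$ be real numbers and $Q$ a positive integer. Then there is an integer $q$ with $1\le q\le Q^m$ such that each $q\alpha_i$ is within $1/Q$ of an integer.*

The second lemma moves a positive vector away from the boundary of the orthant. It is a variant of the theorem that a lattice simplex with an interior lattice point has one whose barycentric coordinates are bounded below in terms of the dimension. For that theorem and its precursors see Hensley (1983), Lagarias and Ziegler (1991), Lawrence (1991) and Pikhurko (2001). The proof uses the "jumps" of Hensley, Lagarias–Ziegler and Pikhurko. We include it because the new point has to stay close to the old one.

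**Lemma 2** *Let $m\le2n$, and let $\delta\in\mathbb{R}^m$ have positive coordinates. Then there is $\theta\in\mathbb{Z}\delta+\mathbb{Z}^m$ such that for every $t$*

$$\theta_t\ge2\varepsilon\qquad\text{and}\qquad \frac23\,\delta_t\le\theta_t\le\delta_t+\frac1{24n}.\tag{2.1}$$

**Proof.** Let $\varepsilon_i:=(8n)^{-(6n)^i}$. Thus $\varepsilon_0=1/(8n)$, $\varepsilon_{i+1}=\varepsilon_i^{6n}$ and $\varepsilon_{2n}=4\varepsilon$. Since $\varepsilon_i\le1/8$,

$$\varepsilon_{i+1}\le(\varepsilon_i^2)^{2n+1}\le(\varepsilon_i/8)^{2n+1}\le\tfrac12(\varepsilon_i/4)^{2n+1}.\tag{2.2}$$

In particular $\varepsilon_{i+1}\le\varepsilon_i/4$, and so $\sum_{j\ge i}\varepsilon_j/4\le\varepsilon_i/3$.

Start with $\theta:=\delta$ and $S:=\emptyset$, and perform the following step for $i=0,\dots,m-1$. Choose $t\notin S$ with $\theta_t$ maximum. If $\theta_t\ge\varepsilon_{i+1}$, leave $\theta$ as it is. Otherwise put $p:=\lceil\varepsilon_{i+1}/\theta_t\rceil$, so that

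$$\varepsilon_{i+1}\le p\theta_t\le2\varepsilon_{i+1}.$$

By Lemma 1 there is $q$ with $1\le q\le(4/\varepsilon_i)^{2n}$ such that, for each $s\in S$, the number $qp\theta_s$ is within $\varepsilon_i/4$ of an integer $a_s$. Put $a_s:=0$ for $s\notin S$, and replace $\theta$ by $(1+qp)\theta-a$. In both cases finish the step by adding $t$ to $S$.

The vector $\theta$ stays in $\mathbb{Z}\delta+\mathbb{Z}^m$. In step $i$ a coordinate in $S$ changes by at most $\varepsilon_i/4$. A coordinate outside $S$ does not decrease, and so stays positive. By the choice of $t$ and (2.2), it increases by at most

$$(4/\varepsilon_i)^{2n}\cdot2\varepsilon_{i+1}\le\varepsilon_i/4 .$$

Hence no coordinate changes by more than $\varepsilon_0/3=1/(24n)$ altogether.

At the end of step $i$ the coordinate $t$ just added to $S$ has a value $\mu\ge\max\{\delta_t,\varepsilon_{i+1}\}$. The later steps change it by at most $\varepsilon_{i+1}/3\le\mu/3$. As $i+1\le2n$, its final value is at least $\frac23\max\{\delta_t,4\varepsilon\}$.

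Q.E.D.

**Proof of Theorem 2.1.** We may assume $w\ne0$. Let $x$, $B_0$ and $\ell$ be as in (1.1). Write $\sum_{b\in B_0}\{x_b\}b$ as a sum of elements of $H$, and add $\sum_{b\in B_0}\lfloor x_b\rfloor b$. Collecting equal terms we get

$$w=\sum_{t\in T}z_tt,\qquad T\subseteq H,\quad z_t\ge1\text{ integer}.$$

The elements of $B_0$ have total $\ell$-value at most $n$, and so do the terms of the first sum. Therefore

$$\sum_{t\in T}\ell(t)\le2n.\tag{2.3}$$

Let $E:=\sum_{t\in T}(\ell(t)-1)$. Every term of this sum is non-negative, and $E=0$ if $H$ is homogeneous. From (2.3) we get our first estimate:

$$\sigma(w)\le|T|\le2n-E.\tag{2.4}$$

By Carathéodory's theorem applied to $T$, we have $w=\sum_{b\in B}y_bb$ with $B\subseteq T$, $|B|\le n$ and $y_b>0$. Put

$$u:=\sum_{b\in B}(1-\{y_b\})\,b=\sum_{b\in B}(\lfloor y_b\rfloor+1)\,b-w,\qquad e:=\ell(u).$$

The vector $u$ is integer. Since $\sum_{b\in B}\ell(b)\le n+E$, inequality (1.3) gives our second estimate:

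$$\sigma(w)\le2n+E-e.\tag{2.5}$$

It remains to find an estimate that is good when $e$ is small.

**Claim 1** *There is an integer vector $v=\sum_{t\in T}\theta_tt$ with $2\varepsilon\le\theta_t\le2$ for every $t\in T$, and $\ell(v)\le e+\frac1{12}$.*

For $s>0$ define

$$\delta_t:=1-\{y_t\}+s(z_t-y_t)\quad(t\in B),\qquad\delta_t:=sz_t\quad(t\in T\setminus B).$$

Both $z$ and $y$ represent $w$, so $\sum_t\delta_tt=u$. Fix $s$ so small that $0<\delta_t\le3/2$ for all $t\in T$. As $|T|\le2n$, Lemma 2 applies to $\delta$. Let $\theta$ be the vector it provides.

Then $v:=\sum_t\theta_tt$ is an integer multiple of $u$ plus an integer combination of $T$, so it is integer. The bounds on $\theta_t$ follow from (2.1). By (2.1) and (2.3), $\ell(v)\le e+2n/(24n)$. This proves Claim 1.

**Claim 2** *There is an integer $k$ with $1\le k\le K(n)$ and*

$$\sigma(kw)\le n+2e+\tfrac14.\tag{2.6}$$

We have $2w-v=\sum_t(2z_t-\theta_t)t$, and these coefficients are non-negative because $z_t\ge1$. By Carathéodory's theorem again,

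$$2w-v=\sum_{b\in B'}y'_bb,\qquad B'\subseteq T,\quad|B'|\le n,\quad y'_b\ge0.$$

By Lemma 1 there is $q$ with $1\le q\le\varepsilon^{-n}$ such that $qy'_b=p_b+\eta_b$, where $p_b$ is an integer and $|\eta_b|\le\varepsilon$ for every $b\in B'$. Here $p_b\ge0$, since $qy'_b\ge0$ and $\varepsilon<1$. Multiplying by $q$, we get

$$2qw=\sum_{b\in B'}p_bb+(q-1)v+c,\qquad\text{where}\quad c:=v+\sum_{b\in B'}\eta_bb.\tag{2.7}$$

The vector $c$ is integer, because every other term of (2.7) is. It lies in $C$, because $B'\subseteq T$ and $\theta_b+\eta_b\ge\varepsilon$ for $b\in B'$. By (2.3),

$$\ell(c)\le\ell(v)+2n\varepsilon\le e+\tfrac16 .$$

Applying (1.2) to $v$ and to $c$, we obtain $\sigma(2qw)\le n+\ell(v)+\ell(c)\le n+2e+\frac14$. So $k:=2q$ proves Claim 2.

Since $\sigma(kw)\le\sigma(w)$, the bounds (2.4) and (2.5) also hold for $\sigma(kw)$. Adding twice (2.4), twice (2.5) and (2.6), we find

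$$5\sigma(kw)\le2(2n-E)+2(2n+E-e)+n+2e+\tfrac14=9n+\tfrac14 .$$

If $H$ is homogeneous, then $E=0$. Adding twice (2.5) to (2.6) then gives $3\sigma(kw)\le5n+\frac14$. In both inequalities the left hand side is an integer, so the term $\frac14$ can be dropped.

Q.E.D.

**Remarks:**

1. Every multiple of a suitable $k$ also satisfies the bound on $\sigma$. Hence the single multiplier $K(n)!$ serves for all cones in $\mathbb{R}^n$ and all their integer vectors.

2. Lemma 1 alone does not give the theorem. It makes the coefficients nearly integer, but they may all lie slightly *below* integers, which is the worst case for (1.3). In (2.7) one copy of $v$ absorbs errors of either sign. We have no control over $B'$, and this is why $v$ needs a coefficient of at least $2\varepsilon$ on every element of $T$.

If the coefficients of $w$ are large, we can vary the multiplicity of $v$ without multiplying $w$.

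**Theorem 2.2** *Let $w\in C\cap\mathbb{Z}^n$. Suppose that the linear program defining $\tau(w)$ has an optimal basic solution whose positive entries are all at least $K(n)$. Then $\sigma(w)\le\lfloor 5n/3\rfloor$.*

**Proof.** Let $x$ be this solution, and let $B_0$ and $\ell$ be as in (1.1). All sums below run over $b\in B_0$. Put $\delta_b:=1-\{x_b\}$ and $e:=\sum_b\delta_b$. By (1.3),

$$\sigma(w)\le2n-e.\tag{2.8}$$

Apply Lemma 2 to $\delta$. Since $\sum_b\delta_bb$ is integer, $v:=\sum_b\theta_bb$ is an integer vector of $C$. By (2.1), $\ell(v)\le e+\frac1{24}$.

By Lemma 1 there is $q$ with $1\le q\le\varepsilon^{-n}$ such that $2q\theta_b=p_b+\eta_b$, where $p_b$ is an integer and $|\eta_b|\le\varepsilon$. Using $x_b=\lfloor x_b\rfloor+1-\delta_b$, we get

$$w=\sum_b(\lfloor x_b\rfloor+1-p_b)\,b+(2q-2)v+c,\qquad c:=\sum_b(2\theta_b-\delta_b-\eta_b)\,b.$$

As $\theta_b\le25/24$, we have $p_b\le3q\le K(n)\le\lfloor x_b\rfloor$. So the coefficients in the first sum are non-negative integers, and $c$ is an integer vector. By (2.1), $2\theta_b-\delta_b\ge\theta_b/2\ge\varepsilon$, so $c\in C$. Also

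$$\ell(c)\le e+\tfrac2{24}+n\varepsilon\le e+\tfrac18 .$$

By (1.2), $\sigma(w)\le n+\ell(v)+\ell(c)\le n+2e+\frac16$. Adding twice (2.8) gives $3\sigma(w)\le5n+\frac16$, and hence $3\sigma(w)\le 5n$.

Q.E.D.

The constant $5/3$ is larger than the $3/2$ of Aliev et al. (2024). In return the threshold does not involve subdeterminants, and so we get a density estimate that is the same for all cones.

**Corollary** *Let $C$ be full dimensional, and let $N>n$ be an integer. Among the vectors $w\in C\cap\mathbb{Z}^n$ with $\tau(w)\le N$, the proportion with $\sigma(w)>5n/3$ is at most $n^2K(n)/(N-n)$.*

**Proof.** Write $K=K(n)$. We may assume $N-n>n^2K$. Triangulate the bounded facets of $\operatorname{conv}(H)+C$ with vertices in $H$. The cones over the resulting simplices cover $C$ and have disjoint interiors. The vertex set $B$ of each simplex satisfies (1.1) for some $\ell$. Hence the representation of any vector of $\operatorname{cone}(B)$ by $B$ is an optimal basic solution.

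Each integer vector of $\operatorname{cone}(B)$ is uniquely of the form $g+\sum_bm_bb$. Here the $m_b$ are non-negative integers, and $g$ is an integer vector with coordinates in $[0,1)$ with respect to $B$. Fix $B$ and $g$, and put $M:=\lfloor N-\tau(g)\rfloor\ge N-n$. The condition $\tau\le N$ then reads $\sum_bm_b\le M$. Among these vectors, the proportion with all $m_b\ge K$ is

$$\binom{M-nK+n}{n}\Big/\binom{M+n}{n}=\prod_{i=1}^n\Big(1-\frac{nK}{M+i}\Big)\ge1-\frac{n^2K}{N-n}.$$

Such vectors satisfy the hypothesis of Theorem 2.2. They are interior to $\operatorname{cone}(B)$, so each of them is counted for only one pair $(B,g)$. Every $w$ with $\tau(w)\le N$ is counted for at least one pair. Summing over the pairs proves the corollary.

Q.E.D.

Our last theorem puts no condition on $w$. Sebő (1990, Theorem 2.3) showed that $n$ elements suffice if $H$ has rank $n$ and $|H|=n+1$. The next bound contains this statement, and it is smaller than $2n-2$ whenever $|H|\le3n-5$. Like Sebő's proof, ours uses relations with coefficients 1 on one side. We find them by parity, as in the midpoint argument of Eisenbrand and Shmonin (2006).

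**Theorem 2.3** *For every $w\in C\cap\mathbb{Z}^n$ we have $\sigma(w)\le\lfloor(n+|H|)/2\rfloor$.*

**Proof.** Let $z\in\mathbb{Z}^H$, $z\ge0$, represent $w$ with a support $T$ of size $\sigma(w)$. Call a non-empty set $I\subseteq T$ *even* if $\sum_{t\in I}t\in2\mathbb{Z}^n$. For each even $I$, fix a non-negative integer vector $\beta^I\in\mathbb{Z}^H$ representing $\frac12\sum_{t\in I}t$. Put $\rho^I:=2\beta^I-\chi^I$, where $\chi^I$ is the incidence vector of $I$.

Then $\sum_h\rho^I_hh=0$, and $\rho^I\ne0$ because its entries on $I$ are odd. Since $C$ is pointed, $\rho^I$ has a negative entry. All its negative entries equal $-1$ and belong to $I$.

*The vector $\rho^I$ has a positive entry outside $T$.* Otherwise, with $\lambda:=\min\{z_h:\rho^I_h=-1\}$, the non-negative integer vector $z+\lambda\rho^I$ would represent $w$ with a support properly contained in $T$.

Now start from $z$, keeping the set $T$ fixed. As long as the support of the current vector contains an even set $I\subseteq T$, add $\rho^I$. Each step gives a non-negative integer representation of $w$, and strictly increases the sum of the coefficients outside $T$. This sum is at most $\tau(w)$, so the procedure stops.

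At the end, the elements of $T$ still in the support contain no even set. They are therefore linearly independent modulo 2, and there are at most $n$ of them. By the minimality of $T$ we conclude that $|T|\le n+|H\setminus T|$.

Q.E.D.

## 3. Other remarks

I. TOTALLY DUAL INTEGRAL SYSTEMS

Let $Ax\le b$ be a totally dual integral system in $n$ variables, with $A$ integer, that defines a full dimensional polyhedron. The rows active on a face generate a pointed cone. Every integer vector of this cone is a non-negative integer combination of these rows (Schrijver (1986), Theorem 22.5), so they include its Hilbert basis.

Theorem 2.1 now gives the following. *For every integer objective function with finite optimum, there is an optimal dual solution with at most $9n/5$ non-zero variables and with common denominator at most $K(n)$.*

II. THE HILBERT PROPERTY IS NEEDED

For arbitrary generating sets, bounded denominators give no bound on the support, even for $n=1$. Let $p_1,\dots,p_m$ be distinct primes larger than a given $K$. Put $h_i:=\prod_{j\ne i}p_j$ and $w:=h_1+\dots+h_m$. For $1\le k\le K$ the number $kw$ is not divisible by $p_i$, whereas every $h_j$ with $j\neq i$ is. So every integer representation of $kw$ by these generators uses all $m$ of them.

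III. WHAT IS NOT PROVED HERE

The proof of Theorem 2.1 uses $q$ copies of $v$, and $w$ itself need not have room for them. We have not been able to take $k=1$ there, nor to bound $k$ independently of $n$. Theorem 2.1 therefore gives no new upper bound on $\max_w\sigma(w)$. We also do not know whether $5n/3$ holds in Theorem 2.1 without homogeneity. In our proof the difference comes entirely from the term $E$ in (2.5).
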